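# Real Roots of Random Polynomials Evolving under the Diffusion Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We take a random polynomial of large even degree $n$ as the initial condition of the diffusion equation $\partial_t\phi=\frac12\partial_x^2\phi$, and ask when its real roots disappear. For Gaussian Weyl polynomials there is a transition at $t=1$. The probability that no real root is left is $\exp[-(2\theta_\infty+o(1))\sqrt{n(1-t)/(1+t)}]$ for fixed $0\le t<1$, it is $n^{-3/8+o(1)}$ at $t=1$, and it has a positive limit for $t>1$. The times at which the last pairs of roots annihilate converge to the determinantal process on $(1,\infty)$ with kernel $(tt')^{1/4}/[\pi(tt'-1)]$. This comes from a duality, valid for i.i.d. atomless coefficients with a logarithmic moment. For fixed $|t|>1$ the real roots of an evolved Weyl polynomial are counted by the zeros of a Kac series, and for fixed $t\ne0$ those of an evolved binomial polynomial are counted by the zeros of a Weyl series. For Gaussian Kac, Weyl and binomial polynomials we obtain the limit laws of the extinction time and of the de Bruijn–Newman constant. We also find the mean number of real roots of Gaussian Weyl polynomials for $-1\le t\le1$.

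## I. Introduction

The sign of a diffusing field has a long memory. Started from white noise in dimension $d$, the field keeps its sign at a given point between times $1$ and $t$ with probability $t^{-\theta(d)+o(1)}$. Schehr and Majumdar [1] found that these persistence exponents also govern the real roots of random polynomials. They studied in particular the Kac, Weyl and binomial polynomials

$$K_n(x)=\sum_{k=0}^n a_kx^k,\qquad W_n(x)=\sum_{k=0}^n a_k\frac{x^k}{\sqrt{k!}},\qquad B_n(x)=\sum_{k=0}^n a_k\binom nk^{1/2}x^k ,$$

with independent standard Gaussian $a_k$. For even $n$, the logarithm of the probability of no real root behaves respectively as $-4\theta(2)\log n$, $-2\theta_\infty\sqrt n$ and $-\pi\theta_\infty\sqrt n$, where $\theta_\infty$ describes the limit of large $d$. Rigorous treatments are in [2–4], and it is now known that $\theta(2)=3/16$ [5, 6].

In [1] the polynomials and the diffusion equation are compared, but the equation never acts on the polynomials. Here we let it act. For $P=K_n$, $W_n$ or $B_n$ we put

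$$\phi(x,t)=e^{t\partial_x^2/2}P(x),$$

which is a polynomial of degree $n$ in $x$ for every real $t$. **Throughout, $n$ is even.** In the remote past all roots are real. They then collide and leave the real axis in pairs, at times

$$T_{n/2}\le\dots\le T_2\le T_1 .$$

We call $T_1$ the extinction time. The number $-T_{n/2}$ is the de Bruijn–Newman constant of $P$, the analogue of the constant attached to the Riemann $\xi$ function [7]. Our question is: *when do these collisions take place?*

The heat flow of random polynomials has been studied through the global distribution of their complex roots [8–10]. Hall, Ho, Jalowy and Kabluchko [9] showed that the roots of $W_n$ fill an ellipse, which collapses to a segment at $|t|=1$. They also showed that the complex Gaussian Weyl series keeps its form for $|t|<1$ [11]. Such results do not tell which roots are exactly real. At $t=-1$ the evolved $W_n$ is a random Hermite sum, known to have about $n/\sqrt3$ real roots on average [12]. Real roots of combinations of a fixed number of Hermite polynomials, in other normalizations, are studied in [13]. We know of no earlier result on the collision times of these three classes.

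The results and the layout are as follows.

1. Section II collects the facts we need on the flow and on persistence.

2. Section III contains the main results. For Gaussian Weyl polynomials, the number $N_n(t)$ of real roots and the probability $q_0(n,t)$ that there is none behave as in the table.

| time | number of real roots | $q_0(n,t)$ |
|---|---|---|
| $t<-1$ | $n-N_n$ converges in law | |
| $t=-1-\eta/n$ | mean $\sim\Phi(\eta)\,n$, see (5) | |
| $-1<t<1$ | mean $\sim\frac2\pi\sqrt{n\frac{1-t}{1+t}}$ | $\exp\big[-(2\theta_\infty+o(1))\sqrt{n\frac{1-t}{1+t}}\big]$ if $t\ge0$ |
| $t=1$ | mean $\sim\frac1\pi\log n$ | $n^{-3/8+o(1)}$ |
| $t>1$ | $N_n$ converges in law | tends to a Fredholm determinant |

   Section III-A treats the means and Section III-B the gap probability. Section III-C shows that diffusion carries the binomial class to the Weyl class, and the Weyl class to the Kac class. Section III-D gives the laws of the extreme collision times. For $W_n$ the last ones are asymptotically determinantal. For $K_n$ the limit laws of $nT_1$ and $-nT_{n/2}$ both have an atom at $e$.

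3. Section IV concludes. The estimates are proved in Appendices A–E.

## II. A brief overview on diffusing polynomials and on persistence

### A. Heat polynomials and collision times

Let $H_k(x,t)=e^{t\partial_x^2/2}x^k$, and let $Z,Z'$ be independent standard Gaussian variables. With primes on functions denoting $x$-derivatives,

$$H_k'=kH_{k-1},\qquad H_{k+1}=xH_k+tH_k',\qquad H_k=\mathbb E(x+\sqrt tZ)^k\ \text{ if }t\ge0. \tag{1}$$

Put $h_k^\pm(y)=H_k(y,\pm1)/\sqrt{k!}$. The $h_k^-$ are the orthonormal Hermite polynomials, and $h_k^+(y)=i^{-k}h_k^-(iy)$. For $|qt|<1$, Mehler's formula reads

$$\sum_{k\ge0}q^k\frac{H_k(x,t)H_k(x',t)}{k!}=\frac1{\sqrt{1-q^2t^2}}\exp\frac{qxx'+q^2t(x^2+x'^2)/2}{1-q^2t^2}. \tag{2}$$

We count real roots with multiplicity. It is classical that $N_n(t)$ is non-increasing. Indeed, by Rolle's theorem the operators $1\pm c\,\partial_x$ do not lower the number of real roots. The backward flow is a limit of products of such operators, and limits of real roots are real.

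As $t\to\pm\infty$, the rescaled $\phi$ tends to a multiple of $h_n^\pm$. So $N_n$ decreases from $n$ to $0$ through even values. We define

$$T_k=\max\{t:N_n(t)\ge2k\},\qquad \Lambda_k=-T_{n/2+1-k}.$$

Then $q_0(n,t)=\mathbb P(T_1<t)$, and $\Lambda_1$ is the de Bruijn–Newman constant.

### B. Persistence exponents

Let $\xi_2$ and $\xi_\infty$ be the centered stationary Gaussian processes with correlations $1/\cosh(s/2)$ and $e^{-s^2/2}$. Their exponents $\theta=\theta(2)$ and $\theta=\theta_\infty$ are defined by $\mathbb P(\xi>0\text{ on }[0,L])=e^{-\theta L+o(L)}$.

Let $G(r)$ be the probability that the Gaussian Kac series $\sum_{k\ge0}a_kx^k$ has no zero in $[-r,r]$. Normalized and read at $x=\tanh(s/2)$, this series is $\xi_2$. It is proved in [6] that $G(r)\sim C(1-r)^{3/8}$ as $r\to1$, which gives $\theta(2)=3/16$.

We need two standard facts (compare [2, 3]). First, for either process and any real $\epsilon_L\to0$,

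$$\mathbb P(\xi>\epsilon_L\text{ on }[0,L])=e^{-\theta L+o(L)}. \tag{3}$$

To see this, let $A$ be the correlation and put $h=C|\epsilon_L|\int_0^LA(\cdot-s)ds$. For a suitable $C$ we have $h\ge|\epsilon_L|$ on $[0,L]$, and the Cameron–Martin norm satisfies $\|h\|^2=o(L)$. Hölder's inequality gives $\mathbb P(\xi+h\in E)\le\mathbb P(\xi\in E)^{1/p}e^{\|h\|^2/(2p-2)}$. Apply this to the events of staying above $0$ and above $|\epsilon_L|$, then let $L\to\infty$ and $p\downarrow1$.

Second, consider a smooth centered Gaussian process with positive covariance. By Slepian's inequality, its probability of being positive on a union of intervals is at least the product of the separate probabilities. On an interval with at most $1/2$ zero on average, this probability is at least $1/4$. Hence, on an interval $I$ with $m$ zeros on average,

$$\mathbb P(\text{the process is positive on }I)\ge4^{-1-2m}. \tag{4}$$

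## III. Random polynomials as initial conditions

### A. Density and mean number of real roots

**Theorem 1.** *For Gaussian Weyl polynomials, with $t\in(-1,1)$ and $\eta\in\mathbb R$ fixed,*

$$\mathbb EN_n(t)\sim\frac2\pi\sqrt{n\frac{1-t}{1+t}},\qquad \mathbb EN_n(1)\sim\frac{\log n}\pi,\qquad \mathbb EN_n(-1-\eta/n)\sim\Phi(\eta)\,n,$$

*where*

$$\Phi(\eta)=\frac2\pi\int_{-1}^1\left[\frac{\int_0^{\sqrt{1-v^2}}p^2e^{\eta p^2}dp}{\int_0^{\sqrt{1-v^2}}e^{\eta p^2}dp}\right]^{1/2}dv. \tag{5}$$

The function $\Phi$ increases from $0$ to $1$, with $\Phi(0)=1/\sqrt3$. Thus a typical collision occurs within $O(1/n)$ of $t=-1$. A similar square-root factor and a similar crossover are known for the real eigenvalues of elliptic random matrices [14].

*Proof.* Put $p_k=H_k^2/k!$. By the Kac–Rice formula, the density $\rho_n(x)$ of real roots is even and satisfies

$$\pi^2\rho_n^2=\min_{c\in\mathbb R}\frac{\sum_{k\le n}(H_k'-cH_k)^2/k!}{\sum_{k\le n}p_k}\le n. \tag{6}$$

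The bound follows from (1) by taking $c=0$. We use two lemmas, proved in Appendix B.

**Lemma 1.** *For small $\epsilon>0$, the mean number of real roots is*

- *at most $C_t\,\epsilon\sqrt n+O_\epsilon(1)$ in $|x|\ge(1-\epsilon)(1-t)\sqrt n$, for fixed $|t|<1$;*
- *$O_\epsilon(1)$ in $|x|\ge2(1+\epsilon)\sqrt n$, for $t=-1-\eta/n$;*
- *$O(1)$ in $|x|\ge\sqrt n$, for $t=1$.*

**Lemma 2.** *Let $t=1$, and let $X_n^\pm(s)$ be $\phi(\pm e^s,1)$ divided by its standard deviation.*

*(i) For $|s|,|s'|\le\frac12\log n$ we have $e^s\rho_n(e^s)\le C$. For any choice of signs, the correlation of $X_n^\pm(s)$ and $X_n^\pm(s')$ has modulus at most $Ce^{-|s-s'|/2}$.*

*(ii) Uniformly on $J_n=\{|s|\le\frac12\log n-\log\log n\}$ we have $e^s\rho_n(e^s)\to1/(2\pi)$. Uniformly on $J_n^2$, the covariances of $(X_n^+,X_n^-)$ differ by $o(1)$ from those of two independent copies of $\xi_2$.*

**The case $|t|<1$.** Let $\phi_\infty=\sum_{k\ge0}a_kH_k/\sqrt{k!}$ have variance $\sigma(x)^2$. By (2), and as in [11], the process $\phi_\infty/\sigma$ has the law of $\xi_\infty(x/\sqrt{1-t^2})$.

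At $x=x'$ the exponent in (2) is $qx^2/(1-qt)$. Its $q$-derivative at $q=1$ is at most $(1-\epsilon)^2n$ on

$$I_n=\{|x|\le(1-\epsilon)(1-t)\sqrt n\}.$$

Chernoff's bound, with $q$ slightly above $1$, therefore gives

$$\sum_{k\ge n}(k+1)p_k\le e^{-cn}\sigma^2\quad\text{on }I_n. \tag{7}$$

This sum bounds the variances of $\phi_\infty-\phi$ and of its derivative. Since $\sigma'/\sigma=O(\sqrt n)$ on $I_n$, it follows that $\pi\rho_n\to(1-t^2)^{-1/2}$ uniformly there. Apply Lemma 1 and let $\epsilon\to0$.

**The case $t=1$.** By Lemma 2, each of the two sets $\pm e^{J_n}$ carries $(1+o(1))(2\pi)^{-1}\log n$ roots on average. The rest of the axis carries $O(\log\log n)$, by (6) and the two lemmas.

**The case $t=-1-\eta/n$.** With $x=\sqrt{|t|}\,y$, the roots are those of $\sum a_k|t|^{k/2}\psi_k(y)$, where $\psi_k=(2\pi)^{-1/4}e^{-y^2/4}h_k^-$. We use the bulk asymptotics of the Hermite kernel (see [12, 15]). If $m\to\infty$ and $y/(2\sqrt m)$ stays in a compact subset of $(-1,1)$, then with $\kappa=(m-y^2/4)^{1/2}$,

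$$\sum_{k<m}\psi_k^2\sim\frac\kappa\pi,\qquad\sum_{k<m}\psi_k\psi_k'=o(\kappa^2),\qquad\sum_{k<m}\psi_k'^2\sim\frac{\kappa^3}{3\pi}.$$

Take $y=2v\sqrt n$ with $|v|<1$, and $m\sim(v^2+p^2)n$ with $p>0$, so that $\kappa\sim p\sqrt n$. The partial sums with $m\le v^2n$ are negligible, by monotonicity and the Cauchy–Schwarz inequality.

Now sum by parts against $|t|^k\sim e^{\eta k/n}$. This shows that $\pi\rho_n/\sqrt n$ tends to the integrand of (5). The bound (6) gives dominated convergence, and it shows that $1\le|v|\le1+2\epsilon$ contributes $O(\epsilon n)$. Lemma 1 covers the rest. ∎

### B. Gap probability up to the critical time

**Theorem 2.** *For Gaussian Weyl polynomials and fixed $0\le t<1$,*

$$\log q_0(n,t)\sim-2\theta_\infty\sqrt{n\frac{1-t}{1+t}},\qquad\text{while}\qquad q_0(n,1)=n^{-3/8+o(1)}.$$

The case $t=0$ is the prediction of [1], proved in [4].

*Proof.* By symmetry, $q_0=2\,\mathbb P(\phi>0\text{ on }\mathbb R)$. For $t\ge0$ the covariance of $\phi$ is $\mathbb E\,e_n\big((x+\sqrt tZ)(x'+\sqrt tZ')\big)$, where $e_n$ is the Taylor polynomial of degree $n$ of the exponential. Since $n$ is even, $e_n>0$. So Slepian's inequality and (4) apply on the whole axis.

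**The case $0\le t<1$.** By (7) and the Sobolev and Markov inequalities, $\sup_{I_n}|\phi_\infty-\phi|/\sigma\le1/n$ outside an event of probability $e^{-c'n}$. Then (3) gives

$$\log\mathbb P(\phi>0\text{ on }I_n)\sim-2\theta_\infty(1-\epsilon)\sqrt{n(1-t)/(1+t)}.$$

This is an upper bound for the whole axis. By Lemma 1 and (4), adding the two outer intervals lowers the logarithm by at most $C\epsilon\sqrt n+O_\epsilon(1)$. Let $\epsilon\to0$.

**The case $t=1$.** Cut $J_n$ into blocks of length $L$. The derivative of $X_n^\pm$ has variance $(\pi e^s\rho_n(e^s))^2\le C$. So by Lemma 2, along any sequence of blocks, $X_n^\pm$ converges in law to $\xi_2$ in $C[0,L]$.

There are about $2L^{-1}\log n$ blocks on the two half-axes. The rest of the axis has $O(\log\log n)$ roots on average. Slepian's inequality and (4) give

$$\liminf_{n\to\infty}\frac{\log q_0(n,1)}{\log n}\ge\frac2L\log\mathbb P(\xi_2>0\text{ on }[0,L]).$$

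The right side tends to $-2\theta(2)=-3/8$ as $L\to\infty$. The matching upper bound is proved in Appendix C. ∎

### C. Number of real roots beyond the critical times: a duality

Let $b_0,b_1,\dots$ be i.i.d. real variables with an atomless law and $\mathbb E\log(1+|b_0|)<\infty$. We take $a_k=b_{n-k}$, so that polynomials of different degrees share their leading variables. To each class we attach a series $f$ and a radius $r$.

| initial condition | times | series $f(z)$ | radius $r$ |
|---|---|---|---|
| binomial $B_n$ | $t\ne0$ | Weyl: $\sum b_jz^j/\sqrt{j!}$ | $\lvert t\rvert^{-1/2}$ |
| Weyl $W_n$ | $\lvert t\rvert>1$ | Kac: $\sum b_jz^j$ | $\lvert t\rvert^{-1/2}$ |
| Kac $K_n$ | $t=\tau/n$, $\lvert\tau\rvert>e$ | Kac: $\sum b_jz^j$ | $\lvert\tau\rvert^{-1/2}$ |

Let $\nu(r)$ and $\nu^c(r)$ be the numbers of real and non-real zeros of $f$ in $|z|<r$.

**Theorem 3.** *Almost surely, for every $t$ (or $\tau$) in the table such that $f$ has no zero of modulus $r$, and for all large even $n$,*

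$$N_n(t)=2\lceil\nu(r)/2\rceil\quad\text{if }t>0,\qquad N_n(t)=n-\nu^c(r)\quad\text{if }t<0.$$

*For a fixed $r$, the condition on $f$ holds almost surely.*

This rests on the following deterministic statement, proved in Appendix D.

**Proposition.** *Let the real numbers $g_{n,j}$ satisfy $|g_{n,j}|\le Cq^j$ for some $q<1$, and $g_{n,j}\to g_j$ for each $j$. Suppose that $g(z)=\sum g_jz^j$ has only simple zeros in the unit disc, and none at $0$ or on the unit circle. Put*

$$Q_n^\pm=\sum_{j=0}^ng_{n,j}h_{n-j}^\pm .$$

*Then for all large even $n$:*

*(i) $Q_n^-$ has exactly as many non-real roots as $g$ has non-real zeros in the unit disc;*

*(ii) $Q_n^+$ has exactly $2\lceil\nu/2\rceil$ real roots, where $\nu$ is the number of zeros of $g$ in $(-1,1)$.*

Each zero of $g$ produces an isolated root, much as zeros of random series produce outliers of perturbed random matrices [16]. The main work is to account for all the other roots.

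*Proof of Theorem 3.* Condition on $b_1,b_2,\dots$. The non-constant function $f-b_0$ has countably many critical values, and it takes finitely many real values on a given circle. Since $b_0$ is atomless, almost surely $f(0)\ne0$, all zeros are simple, and none lies on that circle. By the Borel–Cantelli lemma, $\limsup|b_j|^{1/j}\le1$.

We have $H_k(\sqrt{|t|}\,y,t)=|t|^{k/2}\sqrt{k!}\,h_k^\pm(y)$, where the sign is that of $t$. Hence $\phi(\sqrt{|t|}\,y,t)$ is a multiple of $Q_n^\pm(y)$, with $g_{n,j}$ equal in the three cases to

$$\frac{b_jr^j}{\sqrt{j!}},\qquad b_jr^j,\qquad b_jr^j\Big(\frac{n^j(n-j)!}{n!}\Big)^{1/2}.$$

The last bracket tends to $1$. It is at most $e^j$, because $n!/(n-j)!\ge(n!)^{j/n}\ge(n/e)^j$. So the Proposition applies with $g(z)=f(rz)$. ∎

### D. Distribution of the extreme collision times

We return to Gaussian coefficients. Let $r_1\le r_2\le\cdots$ be the absolute values of the real zeros of $f$. Let $R_1\le R_2\le\cdots$ be the moduli of its zeros in the open upper half-plane.

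**Theorem 4.** *Let the coefficients be standard Gaussian, and let $n\to\infty$ through even values.*

*(a) For $W_n$ and $B_n$, jointly in law over $k\ge1$,*

$$T_k\to r_{2k-1}^{-2},\qquad\Lambda_k\to R_k^{-2}.$$

*(b) For $W_n$, the limits of the $T_k$ form the determinantal point process on $(1,\infty)$ with kernel*

$$\mathcal K(t,t')=\frac{(tt')^{1/4}}{\pi(tt'-1)}.$$

*In particular, $q_0(n,t)\to G(t^{-1/2})=\det(I-\mathcal K)_{L^2(t,\infty)}$ for $t>1$.*

*(c) For $K_n$, we have $n\Lambda_1\to\max(e,R_1^{-2})$ in law, and*

$$q_0(n,\tau/n)\to\begin{cases}G(\tau^{-1/2}),&\tau>e,\\ \frac12G(\alpha)G(\beta),&0<\tau<e.\end{cases}$$

*Here $\beta\in(e^{-1/2},1)$ solves $\tau\beta^2=-2\log\beta$, and $\alpha=(1+2\log\beta)/\beta$.*

Each limiting extinction law is thus built from the persistence probabilities studied in [1].

- **Weyl polynomials.** The distribution function vanishes like $(t-1)^{3/8}$ as $t\downarrow1$.
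- **Binomial polynomials.** It is the probability that $\xi_\infty$ has no zero on an interval of length $2/\sqrt t$. Its logarithm behaves as $-2\theta_\infty/\sqrt t$ when $t\downarrow0$.
- **Kac polynomials.** It jumps by a factor of exactly $2$ at $\tau=e$.

The determinant formula for $G$ is known, in terms of the even part of the sech kernel [17]. Part (b) identifies the whole sequence of collision times. It is an analogue of the decimation theorems for absolute values of eigenvalues in orthogonal ensembles [18].

*Proof of (a).* In view of Theorem 3 and the monotonicity of $N_n$, we only need to know that both sequences of zeros are infinite. For the real zeros this follows from the ergodicity of $\xi_2$ and $\xi_\infty$.

For the others, Jensen's formula shows that the sum of $\log(r/|z|)$ over the zeros in $|z|<r$ equals $\frac12\log\mathbb Ef(r)^2$, up to a term bounded in $L^1$. This main term is $-\frac12\log(1-r^2)$ for the Kac series and $r^2/2$ for the Weyl series. The real zeros have densities $1/[\pi(1-x^2)]$ and $1/\pi$, so they contribute $O(1)$ and $O(r)$ on average. Finitely many non-real zeros cannot make up the difference.

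*Proof of (b).* Let $\mathsf s(x)=\operatorname{sgn}f(x)$. Matsumoto and Shirai [19] proved that for distinct $x_1,\dots,x_{2m}\in(-1,1)$,

$$\mathbb E\prod_{i=1}^{2m}\mathsf s(x_i)=\prod_{i<j}\operatorname{sgn}(x_j-x_i)\ \operatorname{Pf}[A(x_i,x_j)],\qquad A(x,y)=\operatorname{sgn}(y-x)-\frac2\pi\arcsin\frac{y-x}{1-xy}.$$

Put $S(x)=\frac12(\mathsf s(x)+\mathsf s(-x))$ for $x>0$. The even and odd parts of $f$ are independent, so almost surely $f(x)$ and $f(-x)$ have no common zero. Therefore $S$ jumps from $\pm1$ to $0$ at the points $r_{2k-1}$, and from $0$ to $\pm1$ at the points $r_{2k}$.

Take $0<x_1<\dots<x_{2m}<1$, and apply the Pfaffian formula to the points $\varepsilon_ix_i$ with $\varepsilon_i=\pm1$. The prefactor is $\prod_j\varepsilon_j^{j-1}$. Averaging over the signs gives

$$\mathbb E\prod_iS(x_i)=\operatorname{Pf}\Big[\frac14\sum_{\varepsilon,\varepsilon'}\varepsilon^{i-1}\varepsilon'^{\,j-1}A(\varepsilon x_i,\varepsilon'x_j)\Big].$$

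Since $A(-x,-y)=-A(x,y)$, the entries with $i\equiv j\pmod2$ vanish. The Pfaffian therefore equals

$$\det[M(x_{2i-1},x_{2j})]_{i,j\le m},\qquad M(x,y)=\tfrac12\big(A(x,y)+A(-x,y)\big).$$

For $y\ne x$ one computes

$$k(x,y):=-\partial_yM(x,y)=\frac2\pi\sqrt{\frac{1-x^2}{1-y^2}}\ \frac1{1-x^2y^2}.$$

Now take disjoint intervals $[y_i,y_i']$, in increasing order, and set $x_{2i-1}=y_i$. For each $i$, subtract the value at $x_{2i}=y_i'$ from the limit as $x_{2i}\downarrow y_i$. By linearity in the columns,

$$\mathbb E\prod_{i=1}^mS(y_i)\big(S(y_i)-S(y_i')\big)=\det\Big[\int_{y_j}^{y_j'}k(y_i,y)\,dy\Big].$$

Sum this identity over fine partitions of disjoint compact intervals $I_1,\dots,I_m\subset(0,1)$. As the mesh vanishes, the $i$th factor on the left tends almost surely to the number of points $r_{2k-1}$ in $I_i$. It is bounded by the number of zeros of $f$ in $\pm I_i$. That number has all moments, since the correlation functions of the zeros are locally bounded [19]. The right side tends to the integral of $\det[k(y_i,y_j)]$ over $I_1\times\dots\times I_m$.

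The square roots cancel in this determinant. So the points $r_{2k-1}$ are determinantal with kernel $2/[\pi(1-x^2y^2)]$. The change of variable $t=x^{-2}$ gives $\mathcal K$.

*Proof of (c).* Theorem 3 covers $|\tau|>e$, and Appendix E covers $0<|\tau|<e$. ∎

## IV. Conclusions and perspectives

Diffusion links the three classes of polynomials considered in [1]. It also makes a single class display both of their persistence exponents: the gap probability of a Gaussian Weyl polynomial is ruled by $\theta_\infty$ for $0\le t<1$, and by $\theta(2)$ at $t=1$.

The other exponents $\theta(d)$ appear if one watches a fixed point instead of a fixed time. Start from the $d$-variable Gaussian Weyl polynomial, whose covariance is $e_n(\mathbf x\cdot\mathbf x')$. For independent standard Gaussian vectors, $\mathbb Ee^{q\mathbf Z\cdot\mathbf Z'}=(1-q^2)^{-d/2}$. So $\phi(\mathbf 0,t)$ has the law of

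$$\sum_{j\le n/2}a_j\binom{j+d/2-1}{j}^{1/2}t^j .$$

These weights are asymptotic to a multiple of $j^{(d-2)/4}$, which is the weight of the generalized Kac polynomials of [1].

We have not treated odd degrees, the gap probability at negative times, or non-Gaussian coefficients in Theorems 1 and 2. The crossover of $q_0(n,t)$ in the window $t-1=O(1/n)$ is also left open.

## Appendix A: Estimates on heat polynomials

**1. Ratios.** For $\zeta\notin[-2,2]$, let $w(\zeta)$ be the solution of $w+1/w=\zeta$ with $|w|<1$. The roots of $h_k^-$ lie in $(-2\sqrt k,2\sqrt k)$. After division by $\sqrt k$, their empirical law tends to the semicircle law, whose Stieltjes transform is $w$. Since $(h_k^-)'=\sqrt k\,h_{k-1}^-$,

$$\frac{h_{k-1}^-(\sqrt n\zeta)}{h_k^-(\sqrt n\zeta)}=(1+o(1))\,w\big(\zeta\sqrt{n/k}\big), \tag{A1}$$

uniformly for $1\le k\le n$ and $\operatorname{dist}(\zeta,[-2,2])\ge\epsilon$. For bounded $k$ this holds because both sides are asymptotic to $\sqrt{k/n}/\zeta$.

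For large $n$ all these ratios have modulus at most $1$. In the setting of the Proposition, dominated convergence then gives

$$\frac{Q_n^-}{h_n^-}(\sqrt n\zeta)\to g(w(\zeta)),\qquad\frac{Q_n^+}{h_n^+}(\sqrt n\zeta)\to g(iw(i\zeta)). \tag{A2}$$

The convergence is uniform when $\zeta$, respectively $i\zeta$, stays at distance at least $\epsilon$ from $[-2,2]$.

**2. Positive times.** By (1), $h_k^+(y)=(2\pi)^{-1/2}e^{-y^2/4}U_k(y)$, where

$$U_k(y)=u_k(y)+(-1)^ku_k(-y),\qquad u_k(y)=\frac{e^{-y^2/4}}{\sqrt{k!}}\int_0^\infty v^ke^{vy-v^2/2}dv.$$

Stirling's formula gives $u_k(0)\sim c\,k^{-1/4}$.

The probability density proportional to $v^ke^{vy-v^2/2}$ on $(0,\infty)$ has variance at most $1$, by the Brascamp–Lieb inequality. Integration by parts gives $\mathbb Ev^2-y\,\mathbb Ev=k+1$. So its mean $m>0$ satisfies $k\le m^2-ym\le k+1$. The logarithmic derivative $\mu_k=u_k'/u_k=m-y/2$ is therefore positive, and

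$$k+y^2/4\le\mu_k(y)^2\le k+1+y^2/4. \tag{A3}$$

Let $0\le y\le\sqrt n$, and write

$$k=n-j,\qquad\lambda=\frac y{2\sqrt n},\qquad\omega_j=\Big(\frac{n+1}{k+1}\Big)^{1/4}\le(j+1)^{1/4}.$$

By (A3), $|\mu_n^2-\mu_k^2-j|\le1$ and $\sqrt n\le\mu_n+\mu_k\le3\sqrt n$. Integrating from $0$ to $y$ gives

$$c\,e^{-2j\lambda}\le\frac{u_k(y)}{u_n(y)}\le C\omega_je^{-2j\lambda/3},\qquad\frac{u_k(-y)}{u_n(y)}\le C\omega_je^{-2n\lambda}. \tag{A4}$$

If $\lambda\to0$, $j/n\to0$ and $j\lambda$ stays bounded, then $\mu_n+\mu_k\sim2\sqrt n$ on $[0,y]$. In that case

$$\frac{u_k(y)}{u_n(y)}=e^{-j\lambda}+o(1),\qquad y\big(\mu_n(y)-\mu_k(y)\big)=j\lambda+o(1). \tag{A5}$$

## Appendix B: Calculation of the mean density

**Proof of Lemma 1.** In all three cases we may assume $|t|\le2$, $x\ge c\sqrt n$ and $x^2+4tn\ge cx^2$. Then $\Delta_k=\sqrt{x^2+4tk}$ is comparable to $x$ for $0\le k\le n$. Put

$$L_k=H_k'/H_k,\qquad\ell_k=2k/(x+\Delta_k).$$

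By (1), $L_{k+1}=(k+1)/(x+tL_k)$, while $\ell_k=k/(x+t\ell_k)$. Hence

$$L_{k+1}-\ell_{k+1}=\frac{t\ell_{k+1}}{x+tL_k}\,(\ell_{k+1}-L_k).$$

The ratio $|t\ell_k|/(x+t\ell_k)=|\Delta_k-x|/(\Delta_k+x)$ stays below a constant smaller than $1$. Also $\ell_{k+1}-\ell_k=O(1/x)$. Induction from $L_0=\ell_0=0$ gives $L_k=\ell_k+O(1/x)$ for large $n$. Consequently

$$|L_k-L_{k'}|\le\frac{C|k-k'|}x,\qquad\sqrt{\frac{p_{k-1}}{p_k}}=\frac{L_k}{\sqrt k}=\frac{\ell_k}{\sqrt k}+O(1/x). \tag{B1}$$

By (6), $\pi^2\rho_n^2$ is the variance of $L_k$ when $k\le n$ is drawn with weights $p_k$. The quantity $\ell_k/\sqrt k$ increases with $k$, and its logarithmic derivative is $x/(2k\Delta_k)$.

Suppose first that $\ell_n/\sqrt n\le1-c'$. Then for large $n$, $p_{k-1}/p_k\le\min(1-c'/2,\,Cn/x^2)$ for all $k$. It follows that

$$\pi^2\rho_n^2\le\sum_{j\ge1}\frac{p_{n-j}}{p_n}(L_n-L_{n-j})^2\le\frac{Cn}{x^4},$$

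which gives $O(1)$ roots. This covers the second and third cases. It also covers $x\ge(1+\epsilon)(1-t)\sqrt n$ in the first, because there $\ell_k/\sqrt k=1$ at $k=k_*:=x^2/(1-t)^2$.

There remains the window where $x/((1-t)\sqrt n)\in[1-\epsilon,1+\epsilon]$. Here $\ell_k/\sqrt k$ has derivative at least $c/n$. By (B1), beyond a distance $C\sqrt n$ from $k_*$, each step away from $k_*$ multiplies $p_k$ by at most $1-n^{-1/2}$. So $k$ has variance $O(n)$, and (B1) gives $\rho_n\le C_t$, uniformly for small $\epsilon$. ∎

**Proof of Lemma 2.** Let $n^{-1/2}\le x\le n^{1/2}$, and use the notation of Appendix A with $y=x$. Define two vectors indexed by $0\le j\le n$:

$$V_j=\sqrt\lambda\,\frac{U_k(x)}{u_n(x)},\qquad D_j=\sqrt\lambda\,x\,\frac{U_k'(x)-\mu_n(x)U_k(x)}{u_n(x)}.$$

Up to a positive factor, $\phi(\pm x,1)=\sum_j(\pm1)^jV_ja_{n-j}$. By (6),

$$(\pi x\rho_n)^2=\frac{\|D\|^2}{\|V\|^2}-\frac{\langle V,D\rangle^2}{\|V\|^4}.$$

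Since $1/(2n)\le\lambda\le1/2$, splitting the sum at $j=n/2$ gives

$$\sum_j\omega_j^2(j+1)^ae^{-cj\lambda}\le C\lambda^{-a-1}\qquad(a=0,2). \tag{B2}$$

In $V$ and $D$, the terms containing $u_k(-x)$ have squared norm at most $C(n\lambda)^3e^{-4n\lambda}$, by (A4). In the other terms of $D$ we use $x|\mu_n-\mu_k|\le2(j+1)\lambda$. Then (A4) and (B2) give $\|V\|,\|D\|\le C$. The even indices $j\le\min(n,1/\lambda)$ give $\|V\|\ge c$. Hence $x\rho_n\le C$.

Since $|U_k|\le2u_k$, the same estimates give

$$\sum_j|V_j(x)V_j(x')|\le C\frac{\sqrt{\lambda\lambda'}}{\lambda+\lambda'}.$$

This proves (i).

On $J_n$ we have $\lambda\to0$ and $n\lambda\to\infty$. Use (A5) for bounded $j\lambda$, and the bounds above for the tails. This shows that $V$ and $D$ are uniformly within $o(1)$, in norm, of the vectors

$$\sqrt\lambda\,e^{-j\lambda}\qquad\text{and}\qquad-\sqrt\lambda\,j\lambda\,e^{-j\lambda}.$$

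It follows that $(\pi x\rho_n)^2\to1/4$. The correlation between points on the same half-axis is $2\sqrt{\lambda\lambda'}/(\lambda+\lambda')+o(1)$, which is $1/\cosh((s-s')/2)+o(1)$. Between opposite half-axes the geometric sum alternates, so the correlation is $O(\sqrt{\lambda\lambda'})+o(1)=o(1)$. ∎

## Appendix C: Upper bound for the gap probability at $t=1$

We use a block decomposition in the spirit of [2, 3]. Fix a large integer $L$. In $J_n$ place blocks of length $L$, separated by gaps of length $\sqrt L$. Sample both $X_n^+$ and $X_n^-$ on a grid of mesh $L^{-2}$ in each block. Add independent centered Gaussian noises of standard deviation $L^{-2}$, and call the resulting vector $Y$. It has $O(L^3)$ coordinates per block.

Let $\Gamma$ be the covariance of $Y$, and let $\Gamma_0\ge L^{-4}I$ be its block-diagonal part. Lemma 2(i) bounds the row sums of the difference, so

$$\|\Gamma-\Gamma_0\|\le CL^2e^{-\sqrt L/2}\le L^{-7}.$$

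Hence $(1-L^{-3})\Gamma_0\le\Gamma\le(1+L^{-3})\Gamma_0$. With $b$ blocks, the density of $Y$ is then at most $C^b$ times the Gaussian density with covariance $(1+L^{-3})\Gamma_0$, where $C$ does not depend on $L$.

In each block, all the noises exceed $-1/L$ with probability at least $1/2$. Therefore

$$\mathbb P(\phi>0)\le2^b\,\mathbb P(Y>-1/L)\le\prod_{\text{blocks}}2C\,\mathbb P(Y>-1/L\text{ on the block}).$$

By Lemma 2(ii), each probability in the product tends uniformly to $\pi_L^2$. Here $\pi_L$ is the same probability for one noisy sampled copy of $\xi_2$.

Outside an event of probability $Ce^{-cL^2}$, all the noises have modulus at most $1/L$ and $|\xi_2'|\le L$ on $[0,L]$. So by (3),

$$\pi_L\le\mathbb P(\xi_2>-3/L\text{ on }[0,L])+Ce^{-cL^2}=e^{-\theta(2)L+o(L)}.$$

Since $b\sim\log n/(L+\sqrt L)$, letting $n\to\infty$ and then $L\to\infty$ gives $q_0(n,1)\le n^{-2\theta(2)+o(1)}$. ∎

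## Appendix D: Proof of the Proposition

**1. Negative times.** Write $h_k=h_k^-$, and let $m$ be the number of zeros of $g$ in the unit disc. By (A2) and Hurwitz's theorem, these zeros produce $m$ simple roots of $Q_n^-$ outside $[-2\sqrt n,2\sqrt n]$. By conjugation symmetry, such a root is real exactly when the corresponding zero is real.

It remains to find $n-m$ roots inside that interval. We use a phase function of Prüfer type. For $y=2\sqrt n\cos\vartheta$ with $0\le\vartheta\le\pi$, put

$$F(\vartheta)=e^{i\vartheta}h_n(y)-h_{n-1}(y).$$

The Christoffel–Darboux formula and the recurrence $yh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}$ give

$$\sum_{k<n}h_k^2=nh_n^2+nh_{n-1}^2-\sqrt n\,y\,h_nh_{n-1}=n|F|^2.$$

Thus $F\ne0$. Using the recurrence once more for $k=n$, we also get $|h_k|\le3\sqrt n|F|$ for all $k\le n$.

We claim that for $0\le j\le n$,

$$\big|\sin\vartheta\;h_{n-j}-\operatorname{Im}(e^{-ij\vartheta}F)\big|\le Cj^2n^{-1/2}|F|. \tag{D1}$$

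The difference vanishes for $j=0,1$. For $1\le l\le n/2$ the recurrence gives

$$\delta_l:=h_{n-l-1}-2\cos\vartheta\,h_{n-l}+h_{n-l+1}=O(l/n)\max_{k\le n}|h_k|.$$

By variation of constants, the difference in (D1) equals $\sum_{1\le l<j}\delta_l\sin((j-l)\vartheta)$. This proves the claim for $j\le n/2$. For larger $j$ it follows directly from the bound on $|h_k|$.

Summing (D1) against $g_{n,j}$ gives, uniformly in $\vartheta$,

$$\sin\vartheta\;Q_n^-(y)=\operatorname{Im}\big(\overline{g(e^{i\vartheta})}\,F(\vartheta)\big)+o(|F|). \tag{D2}$$

We now follow the argument of $F$. At $y=2\sqrt n$ the recurrence gives $h_k>h_{k-1}>0$ for $1\le k\le n$. So $F(0)>0$, and $F(\pi)$ has sign $(-1)^{n+1}$. In between, $\operatorname{Im}F=h_n\sin\vartheta$ starts positive and changes sign at each of the $n$ roots of $h_n$. At the $i$th of these, $F=-h_{n-1}$ has sign $(-1)^i$, by interlacing. Hence $\arg F$ gains $(n+1)\pi$ on $[0,\pi]$.

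By the argument principle and conjugation symmetry, $\arg g(e^{i\vartheta})$ gains $m\pi$. So $\overline gF$ is real at both ends, and its argument gains $(n+1-m)\pi$. There are therefore $n+1-m$ successive points of $(0,\pi)$ where $\operatorname{Im}(\overline gF)=\pm|gF|$ with alternating signs.

Since $|g|$ is bounded below on the unit circle, (D2) shows that $Q_n^-$ alternates in sign at these points. This gives the $n-m$ remaining roots, all real.

**2. Positive times.** We divide the real axis into three zones. In the first two we replace $Q_n^+$ by its positive multiple $\tilde Q=\sum_jg_{n,j}U_{n-j}$.

*The zone $M/\sqrt n\le|y|\le\epsilon\sqrt n$.* Suppose that $\sqrt n\,y\to\infty$ and $y/\sqrt n\to0$. Then (A4), (A5) and dominated convergence give $\tilde Q(\pm y)/u_n(y)\to g(\pm1)\ne0$. So if $M$ is large and $\epsilon$ is small, this zone contains no root for large $n$.

*The zone $|y|\le M/\sqrt n$.* By (A3) and dominated convergence,

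$$\tilde Q(v/\sqrt n)/u_n(0)\to g(1)e^v+g(-1)e^{-v}\quad\text{in }C^1[-M,M].$$

For large $M$, this zone therefore has one simple root if $g(1)g(-1)<0$, and none otherwise. The first case occurs exactly when $\nu$ is odd.

*The zone $|y|\ge\epsilon\sqrt n$.* The map $\zeta\mapsto iw(i\zeta)$ sends $(\mathbb R\setminus\{0\})\cup\{\infty\}$ bijectively onto $(-1,1)$, with inverse $z\mapsto1/z-z$. For small $\epsilon$, (A2) and Hurwitz's theorem give exactly $\nu$ real roots in this zone.

The total is $2\lceil\nu/2\rceil$. ∎

## Appendix E: Kac polynomials for $|t|<e/n$

Fix $0<\tau<e$.

**1. At time $-\tau/n$, there is a non-real root with probability tending to $1$.** Use the coupling $a_k=b_{n-k}$. All roots of the $H_k$, $k\le n$, lie in $[-2\sqrt\tau,2\sqrt\tau]$. So for complex $x$ with $|x|>2\sqrt\tau$ we have $|H_{k-1}/H_k|\le1/(|x|-2\sqrt\tau)$.

Hence almost surely there is an $M$, independent of $n$, such that $|\phi/(b_0H_n)-1|\le1/2$ on $|x|\ge M$. All roots of $\phi$ then lie in $|x|<M$. By Cauchy's estimates for $\log(\phi/(b_0H_n))$, each of their power sums differs by $O(1)$ from that of the roots of $H_n$.

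Along any subsequence where all roots are real, their empirical law must thus converge to the semicircle law of variance $\tau$. The integral of $\log|x|$ for this law is $\frac12\log(\tau/e)<0$. By upper semicontinuity, $|\phi(0,-\tau/n)|\le e^{-cn}$ eventually along the subsequence, with $c>0$ depending only on $\tau$.

But $\phi(0,-\tau/n)$ is Gaussian with variance at least $1$, so this inequality has probability tending to $0$. Together with Theorem 3, this proves that $n\Lambda_1\to\max(e,R_1^{-2})$ in probability.

**2. The gap probability at time $\tau/n$.** For $x>0$ put

$$\gamma_u(x)=\frac2{x+\sqrt{x^2+4\tau u}},\qquad\Psi(u,x)=-\int_0^u\log\gamma_v(x)\,dv,$$

and extend $\gamma_u$ to an odd function of $x$. By (A1), $H_{k-1}/H_k=(1+o(1))\gamma_{k/n}(x)$, uniformly for $k\le n$ and $|x|\ge\epsilon$.

The function $\Psi$ is strictly convex in $u$ and increasing in $x$. Integration gives $\Psi(1,x)=-\log\gamma_1-\tau\gamma_1^2/2$. The definitions in Theorem 4 say exactly that $\gamma_1(\alpha)=\beta$ and $\Psi(1,\alpha)=0$. So $H_n(x)\to0$ for $|x|<\alpha$, and $H_n(x)\to\infty$ for $|x|>\alpha$.

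By strict convexity, $\Psi(\frac12,\alpha)<0$. Take $x_1<\alpha<x_2$ so close to $\alpha$ that $\Psi(\frac12,x_2)<0$ and $\Psi(\frac12,x_1)<\Psi(1,x_1)$. Note that $|H_k|$ increases and $|\gamma_u|$ decreases with $|x|$. Convexity then gives

$$|H_k|\le e^{-ck}\quad(k\le n/2,\ |x|\le x_2),\qquad|H_k|\le e^{-c(n-k)}H_n\quad(k>n/2,\ |x|\ge x_1).$$

Since $\Psi(1,x_1)<0$, the $H_k$ with $k>n/2$ are exponentially small on $|x|\le x_1$. Since $\Psi(1,x_2)>0$, those with $k\le n/2$ are exponentially small compared with $H_n$ on $|x|\ge x_2$.

Take two independent Gaussian Kac series $\tilde f=\sum\tilde b_kz^k$ and $f=\sum b_jz^j$. Set $a_k=\tilde b_k$ for $k\le n/2$, and $a_k=b_{n-k}$ otherwise. By dominated convergence, almost surely and uniformly on $\mathbb R$,

$$\phi(x,\tau/n)=\big(\tilde f(x)+o(1)\big)\mathbf 1_{|x|\le x_2}+H_n(x)\big(f(\gamma_1(x))+o(1)\big)\mathbf 1_{|x|\ge x_1}.$$

Suppose that $\tilde f$ on $[-\alpha,\alpha]$ and $f$ on $[-\beta,\beta]$ have one and the same strict sign. Choosing $x_1,x_2$ close enough to $\alpha$ shows that $\phi$ has no real root for large $n$.

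Otherwise, almost surely, both signs occur among the values of these two functions at interior points. Then $\phi$ changes sign for large $n$.

The first event has probability $\frac12G(\alpha)G(\beta)$. ∎
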